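\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}{\mathrm{fl}_u}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\per}{\operatorname{per}}

\title{When can a determinant be computed forward stably?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify the sparsity patterns on which the determinant is amenable, in the sense of Beltr\'an, Noferini and Vannieuwenhoven, for the coordinatewise relative error. In their model, where the input is rounded, the determinant of order $n\ge6$ has no forward stable algorithm. Tridiagonal determinants have one, if exact integer arithmetic of unrestricted cost is allowed, although they are not amenable for $n\ge4$. We determine exactly the trees to which this extends.
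\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

One of the first rules taught in numerical analysis says that the forward error is at most about the backward error times the condition number. The rule is a first order statement, and the unit roundoff $u$ below which it becomes reliable may depend on the input. Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} isolated a property of a problem, \emph{amenability}, that makes the rule uniform. It asks that a condition number of size $\kappa$ remain of that size within a distance of about $1/\kappa$. For amenable problems backward stability implies forward stability, and forward stable algorithms can be composed under a compatibility condition. In the coordinatewise relative error, they showed that sums, products, linear maps and inner products are amenable, and that the sine is not.

The determinant is a sum of products, so it is a natural candidate for the first list. Consider, however,
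\begin{equation}\label{eq:T}
T=\begin{bmatrix}3&1&&\\1&1/3&\epsilon&\\&\epsilon&1/3&1\\&&1&3\end{bmatrix},
\qquad \det T=\bigl(3\cdot\tfrac13-1\bigr)^2-9\epsilon^2=-9\epsilon^2 .
\end{equation}
The first term is a product of two vanishing minors and does not contribute to the gradient. The condition number is therefore exactly $2$ for every $\epsilon\ne0$. Now take $\epsilon=2^{-100}$ and store $T$ in double precision. The \emph{exact} determinant of the stored matrix is $2^{-108}-9\epsilon^2$. It has the wrong sign, and it is too large by more than $26$ orders of magnitude.

This leads to two questions. \emph{For which sparsity patterns is the determinant amenable? When it is not, can some algorithm do better than exact evaluation and be forward stable anyway?} We answer the first question for all patterns. We answer the second for the patterns of graphs without cycles of length $3$, $4$ or $5$, and for dense matrices of every order except $4$ and $5$.

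\begin{theorem}[Informal version of Theorems \ref{th:amenable}, \ref{th:algorithm} and \ref{th:none}]
Measure errors in the coordinatewise relative metric, and let algorithms see only the rounded input and the unit roundoff. Consider the determinant on an $n\times n$ sparsity pattern that supports a nonsingular matrix.
\begin{itemize}
\item It is amenable if and only if, in each fully indecomposable block, any two permutations allowed by the pattern differ by a single cycle. The amenability constant is then $O(n^2)$.
\item If the pattern consists of the diagonal and the edges of a tree, then a forward stable algorithm exists if and only if at most one vertex has three or more neighbors that are not leaves. The algorithm uses exact integer arithmetic, and its stability constant is $O(n^2)$.
\item If the pattern consists of the diagonal and the edges of a graph with a cycle of length at least $6$, then no forward stable algorithm exists.
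\end{itemize}
\end{theorem}

Thus three familiar classes behave in three different ways. For arrowhead matrices every backward stable algorithm is forward stable. For tridiagonal matrices of order at least $4$, some are and some are not. For periodic tridiagonal matrices of order at least $6$, no algorithm is forward stable.

\subsection{Why rounded inputs?}
Our negative results depend on the rounding of the input. If the data are known to be floating-point numbers, exact evaluation is of course accurate. We keep the rounding, as \cite{BNV} does, for two reasons.
\begin{enumerate}
\item In a composition, the matrix is the output of an earlier step. A correctly rounded matrix is the best that this step can deliver.
\item The condition number is commonly used to decide how many digits of the data are needed. Theorem \ref{th:none} shows that for determinants no function of the order and the condition number bounds that number of digits, whatever is done with them afterwards.
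\end{enumerate}

\subsection{Outline and contributions}
Section \ref{sec:rga} discusses earlier work, some of which comes from process control. Sections \ref{sec:cond} and \ref{sec:stability} recall the condition number and the notions of stability.

Section \ref{sec:amenable} proves the classification of amenable patterns, Theorem \ref{th:amenable}, and applies it to common matrix structures. Section \ref{sec:trees} constructs forward stable algorithms in the absence of amenability. Its main tool is Lemma \ref{lem:twopoint}, which compares the determinants of two nearby well-conditioned matrices even when singular matrices lie between them. Section \ref{sec:none} gives the obstructions and completes the classification for trees. Section \ref{sec:conclusions} lists what remains open. The longer proofs of lemmas are in Appendix \ref{sec:proofs}.

\section{The relative gain array}\label{sec:rga}

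The condition number of the determinant is a norm of the Hadamard product $A\circ A^{-T}$. Control engineers know this matrix as Bristol's \emph{relative gain array} \cite{Bristol}. It was conjectured that a small relative gain array forces $A$ to be well conditioned after optimal row and column scaling; see \cite{GMH,NM}. By results of Demmel \cite{Demmel} and Rump \cite{Rump}, this amounts to saying that $A$ is componentwise far from singular. Skogestad and Postlethwaite \cite[Appendix A.4]{SP} record a $4\times4$ counterexample that goes back to Liang. The failure of amenability for dense matrices of order $4$ is therefore known in substance, and \eqref{eq:T} is a sparse instance of the same phenomenon. Theorem \ref{th:amenable} identifies all the patterns on which the relative gain array does control the distance to singularity.

Sparsity patterns have been classified before for a stronger property. Demmel and Gragg \cite{DG} proved that the singular values are always determined to high relative accuracy exactly when the bipartite graph of the pattern is a forest. The theory of accurate algorithms that grew from there is surveyed in \cite{DDHK}. It asks for errors that are small regardless of conditioning, whereas we allow them to grow with the condition number. Cheung and Cucker \cite{CC} studied the condition number of the determinant on an arbitrary pattern, for random entries.

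Our combinatorial input is a theorem of Brualdi and Gibson \cite{BG} on faces of the Birkhoff polytope. The same class of patterns appears in matching theory under the name PM-compact \cite{Wang}. We are not aware of an earlier link between this class and conditioning, or of earlier results on the existence of forward stable algorithms for non-amenable determinants.

\section{The condition number of a sparse determinant}\label{sec:cond}

We use Pryce's coordinatewise relative error metric \cite{Pryce}, as in \cite{BNV}. For real numbers, $\dist(x,y)=|\log(x/y)|$ if $xy>0$, while $\dist(0,0)=0$ and $\dist(x,y)=\infty$ in all other cases. For matrices,
\[
\dist(A,B)^2=\sum_{i,j}\dist(a_{ij},b_{ij})^2 .
\]
Matrices at finite distance have the same signs and the same zeros. On such a set of matrices, the logarithms of the moduli of the nonzero entries are Euclidean coordinates.

\begin{definition}[Patterns]
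A \emph{pattern} of order $n$ is a set $G\subseteq\{1,\dots,n\}^2$ of positions. We write $\R^G$ for the space of all real matrices that vanish outside $G$, and $\det_G$ for the determinant on $\R^G$. A \emph{transversal} is the set of positions of a permutation. The \emph{pattern of a simple graph} $\Gamma$ on $\{1,\dots,n\}$ consists of the diagonal and of $(i,j)$ and $(j,i)$ for every edge $ij$; in this case we write $\R^\Gamma$ and $\det_\Gamma$.
\end{definition}

We always assume that $G$ contains a transversal. Matrices in $\R^G$ may have further zeros, and matrices in $\R^\Gamma$ need not be symmetric.

After permuting rows and columns, $G$ is block triangular with fully indecomposable diagonal blocks, which we call its \emph{blocks}. A pattern containing the diagonal is fully indecomposable exactly when its directed graph is strongly connected \cite[Chapter 4]{BR}. Permuting rows and columns affects none of the properties considered below.

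Let $\kappa(A)$ be Rice's condition number of the determinant, that is, the upper limit of $\dist(\det A,\det B)/\dist(A,B)$ as $\dist(A,B)\to0$, and let $\tk=1+\kappa$. For nonsingular $A$, the gradient of $\log|\det A|$ in logarithmic coordinates has the entries $\lambda_{ij}=a_{ij}(A^{-1})_{ji}$. Hence
\begin{equation}\label{eq:kappa}
\kappa(A)=\|A\circ A^{-T}\|_F\ge1,
\end{equation}
where the inequality holds because every row of $A\circ A^{-T}$ sums to $1$. This quantity is invariant under row and column scaling. For singular $A$ there are two cases. If the nonzero entries contain a transversal, then $\kappa(A)=\infty$. Otherwise the determinant vanishes at all matrices at finite distance from $A$, and $\kappa(A)=0$.

For a transversal $M$, let $\mu_M$ be the corresponding signed term in the expansion of $\det A$. For nonsingular $A$ and every position $e$,
\begin{equation}\label{eq:terms}
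\det A=\sum_M\mu_M,\qquad \lambda_e\det A=\sum_{M\ni e}\mu_M,\qquad \per|A|=\sum_M|\mu_M| .
\end{equation}

\section{Stability and amenability}\label{sec:stability}

We follow the model of \cite[Section 4 and Appendix B]{BNV}. The unit roundoff is $u=2^{-t}$ with $t>2$, exponents are unbounded, and $\fl$ is rounding to the nearest binary floating-point number. On input $A$, an algorithm $\hat f$ receives $\fl(A)$ and $u$, and it returns $\hat f^u(A)$. Theorem \ref{th:none} uses nothing else about algorithms. When we construct an algorithm, we use that integer arithmetic is exact in this model, and we allow the usual conversions between a floating-point number and its integer mantissa and exponent. No bound on the running time is imposed.

\begin{definition}[See \cite{BNV}]
An algorithm for $\det_G$ is \emph{forward stable} with constant $a$ if, for all $A\in\R^G$,
\[
u\le\frac1{a\tk(A)}\quad\Rightarrow\quad \dist(\hat f^u(A),\det A)\le a\tk(A)u .
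\]
It is \emph{backward stable} with constant $a$ if, for all $A\in\R^G$ and $u\le1/a$, we have $\hat f^u(A)=\det B$ for some $B$ with $\dist(A,B)\le au$. The function $\det_G$ is \emph{amenable} with constant $a$ if, for all $A,B\in\R^G$,
\[
\dist(A,B)\le\frac1{a\tk(A)}\quad\Rightarrow\quad \tk(B)\le a\tk(A).
\]
\end{definition}

Amenability in \cite{BNV} also requires this ball to lie in the domain, which is automatic here. For a family of problems the constants must grow at most polynomially with the dimension. Our positive results have constants $O(n^2)$, so they apply to families. Our negative results exclude every finite constant for a single pattern.

For an amenable function, every backward stable algorithm is forward stable \cite[Proposition 5.10 and Theorem 5.11]{BNV}. A backward stable algorithm for $\det_G$ always exists, namely \emph{exact evaluation},
\begin{equation}\label{eq:exact}
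A\mapsto\fl\bigl(\det\fl(A)\bigr),
\end{equation}
because the last rounding can be absorbed into the first row.

\section{Amenable determinants}\label{sec:amenable}

In \eqref{eq:T}, two disjoint parts of the matrix are singular at the same time, and each hides the sensitivity of the other. We show that a pattern with no room for two such parts is amenable.

\subsection{The neighborliness condition}

\begin{definition}[Neighborly pattern]
A pattern is \emph{neighborly} if, for any two distinct permutations $\sigma,\tau$ that are transversals of the same block, $\sigma^{-1}\tau$ has exactly one cycle of length greater than one.
\end{definition}

The name refers to the convex hull of the permutation matrices of a block: the condition says that any two of its vertices are joined by an edge. Its numerical meaning is that the condition number detects all the cancellation in \eqref{eq:terms}.

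\begin{lemma}\label{lem:per}
Let $G$ be fully indecomposable and neighborly, of order $n$. Every nonsingular $A\in\R^G$ satisfies
\[
\per|A|\le72\,n\,\kappa(A)^2\,|\det A| .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{sec:P1}.
\end{proof}

On the other hand, example \eqref{eq:T} can be reproduced in every other pattern.

\begin{lemma}\label{lem:twocycles}
If $G$ is not neighborly, then there are nonsingular matrices $A_\epsilon\in\R^G$ such that, as $\epsilon\to0^+$,
\begin{enumerate}
\item $\kappa(A_\epsilon)$ stays bounded;
\item the distance from $A_\epsilon$ to the singular matrices tends to $0$;
\item $\det A_\epsilon\to0$, while $\det\fl(A_\epsilon)$ has a nonzero limit for every fixed $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{sec:P2}.
\end{proof}

\subsection{The classification theorem}

\begin{theorem}\label{th:amenable}
For a pattern $G$ of order $n$ that contains a transversal, the following are equivalent.
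\begin{enumerate}
\item[(i)] $G$ is neighborly.
\item[(ii)] $\det_G$ is amenable with constant $146n^2$.
\item[(iii)] $\det_G$ is amenable.
\item[(iv)] Every backward stable algorithm for $\det_G$ is forward stable.
\item[(v)] There is $c>0$ such that $\dist(A,B)\ge c/\kappa(A)$ whenever $A\in\R^G$ is nonsingular and $B\in\R^G$ is singular.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and let $h=\log|\det|$ in logarithmic coordinates near a nonsingular matrix $A$. Suppose first that $G$ is a single block. If $\chi_M$ is the indicator vector of $M$, then
\[
\nabla^2h=\frac1{\det A}\sum_M\mu_M\chi_M\chi_M^T-\nabla h\,\nabla h^T,
\]
where the sum runs over the nonzero terms. Since $\|\chi_M\|_2^2=n$, Lemma \ref{lem:per} gives
\begin{equation}\label{eq:hessian}
\|\nabla^2h\|_2\le n\frac{\per|A|}{|\det A|}+\kappa^2\le73n^2\kappa^2 .
\end{equation}
For several blocks, $h$ is a sum of such functions in disjoint variables. Its Hessian is block diagonal, and the condition number of each block is at most $\kappa$. So \eqref{eq:hessian} holds in general.

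As $\kappa=\|\nabla h\|_2$, the gradient of $1/\tk$ has norm at most $73n^2$. Follow a segment of length at most $1/(146n^2\tk(A))$ starting from $A$. Until it meets a singular matrix we have $\tk\le2\tk(A)$. But then $h$ stays bounded, so it meets no singular matrix. This proves the amenability condition at nonsingular $A$. At singular $A$ it is trivial in both cases described after \eqref{eq:kappa}. Thus (ii) holds.

Clearly (ii) implies (iii), and (iii) implies (iv) by the result of \cite{BNV} recalled in Section \ref{sec:stability}. Also (iii) implies (v). Indeed, a singular $B$ at finite distance from a nonsingular $A$ has $\kappa(B)=\infty$, so $\dist(A,B)>1/(a\tk(A))\ge1/(2a\kappa(A))$.

Finally, suppose that (i) fails. Items (1) and (2) of Lemma \ref{lem:twocycles} contradict (v). By items (1) and (3), for each fixed $u$ the forward error of the backward stable algorithm \eqref{eq:exact} is unbounded on a fixed set of inputs with bounded condition number. This contradicts (iv).
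\end{proof}

\begin{remark}
The equivalence of (ii) and (iii) rules out intermediate behavior: the best amenability constant of a pattern is either $O(n^2)$ or infinite. In the second case, $\det_G$ is not a composition of compatible amenable functions, since such compositions are amenable \cite[Proposition 5.7]{BNV}.
\end{remark}

\subsection{Familiar patterns}
The \emph{bipartite graph} of $G$ joins row $i$ to column $j$ when $(i,j)\in G$.

\begin{corollary}\label{cor:familiar}
\leavevmode
\begin{enumerate}
\item If deleting one row turns the bipartite graph of $G$ into a forest, then $\det_G$ is amenable. This covers arrowhead, companion and cyclic bidiagonal patterns.
\item For a graph $\Gamma$, the function $\det_\Gamma$ is amenable if and only if every component of $\Gamma$ is a triangle or a star, possibly with one vertex.
\item Dense, Hessenberg and tridiagonal determinants of order $n$ are amenable if and only if $n\le3$.
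\end{enumerate}
\end{corollary}
\begin{proof}
Two nontrivial cycles of $\sigma^{-1}\tau$ give two vertex-disjoint cycles in the bipartite graph. In (1) this is impossible, because every cycle passes through the deleted row. It is also impossible when $n\le3$.

In (2), the blocks are the components of $\Gamma$. Two disjoint edges in a component give a transversal that differs from the diagonal by two transpositions. A connected graph without two disjoint edges is a star or a triangle, and these are neighborly by the first paragraph. For (3), note that amenability passes to subpatterns and that all three patterns contain the pattern of a path.
\end{proof}

\section{Forward stability without amenability}\label{sec:trees}

An algorithm need not evaluate the determinant at the matrix it receives. Many inputs round to that matrix, and forward stability is most demanding at those with the smallest condition number. So it is natural to evaluate the determinant at one of them. This works if the well-conditioned candidates have nearly the same determinant.

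\subsection{Comparing two well-conditioned matrices}

\begin{definition}[Hub]
A \emph{leaf} of a forest is a vertex of degree one. A \emph{hub} is a vertex with at least three neighbors that are not leaves.
\end{definition}

Paths, and hence tridiagonal patterns, have no hubs.

\begin{lemma}\label{lem:twopoint}
Let $\Gamma$ be a forest on $n$ vertices with at most one hub in each component, and let $L=2\cdot10^4\,n^{3/2}$. Let $A,A'\in\R^\Gamma$ be nonsingular, and put $K=\max\{\kappa(A),\kappa(A')\}$. If $LK\dist(A,A')<1$, then
\[
\dist(\det A,\det A')\le LK\dist(A,A').
\]
\end{lemma}
\begin{proof}
See Appendix \ref{sec:P3}.
\end{proof}

This resembles a mean value inequality, but it uses the derivative only at the two endpoints. The proof exchanges the diagonal entries of $A$ and $A'$ one at a time, in both matrices at once. At each step the relative changes of the two determinants are governed by two numbers whose sum and product are small, so both numbers are small.

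\subsection{The algorithm}

\begin{theorem}\label{th:algorithm}
There is one algorithm, using exact integer arithmetic, that is backward stable and forward stable for $\det_\Gamma$ for every forest $\Gamma$ with at most one hub in each component. Its forward stability constant is $3\cdot10^5\,n^2$, where $n$ is the number of vertices.
\end{theorem}

\begin{proof}
Let $\tilde A=\fl(A)$, which has the same zeros as $A$. If its nonzero entries contain no transversal, return $0$, which is exact. Otherwise let
\[
\mathcal B=\{B:\ |b_{ij}-\tilde a_{ij}|\le2u|\tilde a_{ij}|\text{ for all }i,j\}.
\]
This box has rational corners, and it contains $A$ and some nonsingular matrices. Find the least integer $N$ such that $\mathcal B$ contains a nonsingular matrix with $\kappa<N$. By \eqref{eq:kappa}, for each $N$ this is a system of polynomial inequalities with rational coefficients, which Tarski's procedure decides \cite{BPR}. The solutions form a relatively open subset of $\mathcal B$, so a rational solution $B$ can be found by enumeration. Return $\fl(\det B)$.

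Corresponding entries of $A$ and $B$ are at distance at most $6u$, and at most $3n$ entries are nonzero. Hence $\dist(A,B)\le11\sqrt n\,u$. Backward stability follows as for \eqref{eq:exact}.

For forward stability we may assume that $A$ is nonsingular. The choice of $N$ gives $\kappa(B)<N\le\tk(A)$. If $u\le1/(3\cdot10^5n^2\tk(A))$, then $11L\sqrt n\,\tk(A)u<1$, and Lemma \ref{lem:twopoint} yields
\[
\dist(\fl(\det B),\det A)\le2u+11L\sqrt n\,\tk(A)u\le3\cdot10^5\,n^2\tk(A)u .\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{th:algorithm} is an existence statement, and we make no claim of efficiency. It shows that the rounded version of \eqref{eq:T} still contains enough information to return $-9\epsilon^2$ with relative error $O(u)$, uniformly in $\epsilon$, without sacrificing forward stability at any other tridiagonal matrix.
\end{remark}

\section{An indeterminate determinant}\label{sec:none}

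For other patterns that information is lost. Consider the two periodic tridiagonal matrices
\begin{equation}\label{eq:six}
\begin{bmatrix}
R+s&-R&&&&2\\
-R&R&1&&&\\
&1&R+s&-R&&\\
&&-R&R&1&\\
&&&1&R+s&-R\\
1/2&&&&-R&R
\end{bmatrix},\qquad s=\pm1 .
\end{equation}
If $R$ is a large power of two, they round to the same matrix. We will see that their condition numbers stay bounded as $R\to\infty$, while the ratio of their determinants tends to $9$. No output can be accurate for both. Arguing from two indistinguishable inputs is standard in information-based complexity \cite{TWW}; the point here is that both inputs are well conditioned.

\begin{definition}[Critical pair]
Let $\Gamma$ be a graph with a set $I$ of marked vertices. A \emph{critical pair} consists of two nonsingular matrices $B,B'\in\R^\Gamma$ that differ only in the positions $(i,i)$ with $i\in I$ and satisfy
\[
\det B\ne\det B',\qquad (B^{-1})_{ii}=(B'^{-1})_{ii}=0\quad(i\in I).
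\]
To \emph{split} a vertex $i$ is to add a new vertex $i^*$ and the edge $ii^*$, and to move any subset of the old edges at $i$ over to $i^*$.
\end{definition}

\begin{proposition}\label{prop:split}
Suppose that $(\Gamma,I)$ has a critical pair. Let $\Gamma^*$ be obtained by subdividing edges any number of times and then splitting each vertex of $I$. If a graph contains $\Gamma^*$ as a subgraph, then its determinant has no forward stable algorithm.
\end{proposition}

\begin{proof}
Critical pairs survive subdivision. To insert a vertex $j$ into the edge $ik$, put
\[
b_{jj}=b_{ji}=b_{jk}=1,\qquad b_{ij}=-b_{ik},\qquad b_{kj}=-b_{ki},
\]
subtract $b_{ik}$ from $b_{ii}$ and $b_{ki}$ from $b_{kk}$, and then erase $b_{ik}$ and $b_{ki}$. The Schur complement of $b_{jj}$ is the old matrix. So the determinant and the old entries of the inverse are unchanged. The same changes are made in $B'$. We may therefore ignore subdivisions.

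Let $\tilde B\in\R^{\Gamma^*}$ be obtained from $B$ by moving the off-diagonal entries along with their edges and putting zeros in the new positions. Let $P$ have the columns $e_j$ for $j\notin I$ and $e_i+e_{i^*}$ for $i\in I$. Let $V$ have the columns $e_i-e_{i^*}$ for $i\in I$. Then $P^T\tilde BP=B$ and $V^TP=0$, and $Q=[P\ \ V]$ is invertible. As in the penalty method, we tie $i$ to $i^*$ by setting
\[
A_R=\tilde B+RVV^T\in\R^{\Gamma^*},\qquad
Q^TA_RQ=\begin{bmatrix}B&P^T\tilde BV\\V^T\tilde BP&V^T\tilde BV+4R\,\mathrm{Id}\end{bmatrix}.
\]
As $R\to\infty$, block elimination gives
\[
\det A_R=\frac{(4R)^{|I|}}{(\det Q)^2}\bigl(\det B+O(R^{-1})\bigr),\qquad
A_R^{-1}=PB^{-1}P^T+O(R^{-1}).
\]
The only unbounded entries of $A_R$ are those in $\{i,i^*\}\times\{i,i^*\}$ for $i\in I$, and they are $O(R)$. In those positions the entries of $A_R^{-1}$ equal $(B^{-1})_{ii}+O(R^{-1})=O(R^{-1})$. Define $A'_R$ from $B'$ in the same way. By \eqref{eq:kappa}, there is $K$ such that $\tk(A_R),\tk(A'_R)\le K$ for all large $R$. In a larger graph, we extend both matrices by an identity block.

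The two matrices differ only in the entries $R+b_{ii}$ and $R+b'_{ii}$ with $i\in I$. For fixed $u$, all these entries round to $R$ when $R$ is a sufficiently large power of two. An algorithm then returns the same output for both matrices. If it is forward stable with constant $a$ and $u\le1/(aK)$, it follows that $\dist(\det A_R,\det A'_R)\le2aKu$. Letting $R\to\infty$ gives $\dist(\det B,\det B')\le2aKu$. This is false for small $u$.
\end{proof}

\begin{theorem}\label{th:none}
Suppose that a graph $\Gamma$ contains, as a subgraph, a cycle of length at least $6$ or a tree with two hubs. Then no algorithm whose output depends only on $\fl(A)$ and $u$ is forward stable for $\det_\Gamma$. In particular, this holds for dense and for periodic tridiagonal matrices of order $n\ge6$.
\end{theorem}

\begin{proof}
On a triangle with all vertices marked, consider
\[
\begin{bmatrix}s&1&2\\1&s&1\\1/2&1&s\end{bmatrix}.
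\]
Its principal minors of order two equal $s^2-1$, and its determinant is $s^3-3s+5/2$. The values $s=1$ and $s=-1$ give a critical pair with determinants $1/2$ and $9/2$. Subdividing and splitting produces every cycle of length at least $6$. For length $6$ we obtain \eqref{eq:six}.

Next, take two adjacent vertices $p,q$, with marked leaves $1,2$ at $p$ and $3,4$ at $q$. Put $b_{pp}=b_{qq}=2$ and $b_{pq}b_{qp}=12$. Let the two entries of each leaf edge have product $-1$, and let $b_{ii}=1/x$ at the four leaves. The determinant and the cofactor of each $b_{ii}$ are, respectively,
\[
x^{-4}\bigl((2+2x)^2-12\bigr)\qquad\text{and}\qquad x^{-3}\bigl((2+x)(2+2x)-12\bigr).
\]
The values $x=1$ and $x=-4$ give a critical pair with determinants $4$ and $3/32$. Subdivide $pq$ as often as desired, and split each marked leaf without moving its edge. The result is a path with two legs of length two at each end. A tree with two hubs contains such a subgraph, because each hub has two neighbors that are not leaves and lie off the path between the hubs. Proposition \ref{prop:split} applies in both cases.
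\end{proof}

Theorems \ref{th:algorithm} and \ref{th:none} together give the second classification.

\begin{corollary}\label{cor:girth}
Let $\Gamma$ have no cycle of length $3$, $4$ or $5$. In the model of Section \ref{sec:stability}, $\det_\Gamma$ has a forward stable algorithm if and only if $\Gamma$ is a forest with at most one hub in each component.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

The determinant is amenable precisely on the neighborly patterns, and these are also the patterns on which backward stability guarantees forward stability. Outside this class a forward stable algorithm may still exist, as for tridiagonal matrices, or may not, as for dense matrices of order six. Amenability is thus not necessary for forward stability, even among determinants.

We have not decided the existence question for all patterns. In particular, dense matrices of orders $4$ and $5$ are not amenable and are not covered by either result on existence. We also do not know whether the search in Theorem \ref{th:algorithm} can be replaced, for tridiagonal matrices, by $O(n)$ floating-point operations.

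\appendix
\section{Proofs of the lemmas}\label{sec:proofs}

We repeatedly use that $|\log(1+z)-z|\le z^2$ and $|\log(1+z)|\le2|z|$ for $|z|\le1/2$.

\subsection{Proof of Lemma \ref{lem:per}}\label{sec:P1}
Let $\Omega$ be the polytope of doubly stochastic matrices in $\R^G$. It is a face of the Birkhoff polytope, and its vertices are the indicator vectors $\chi_M$ of the transversals. Since $\Omega$ is defined by linear equations and nonnegativity, each facet is the set where some coordinate vanishes. We need two published facts.
\begin{itemize}
\item Two permutations $\sigma,\tau$ are adjacent vertices of the Birkhoff polytope if and only if $\sigma^{-1}\tau$ has exactly one nontrivial cycle \cite{BaRu}.
\item A face of the Birkhoff polytope in which any two vertices are adjacent is either a simplex or has dimension four and six vertices \cite{BG}.
\end{itemize}
Write $D=\det A$ and $\kappa=\kappa(A)$.

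Suppose that $\Omega$ is a simplex. The facet opposite to $\chi_M$ yields a position $e(M)$ that lies in $M$ and in no other transversal. If there is only one transversal, any of its positions will do. By \eqref{eq:terms}, $\mu_M=\lambda_{e(M)}D$. The positions $e(M)$ are distinct, so there are at most $n^2$ of them. The Cauchy--Schwarz inequality gives $\per|A|\le n\kappa|D|\le n\kappa^2|D|$.

Suppose now that $\Omega$ has dimension four and six vertices. Up to scaling, the vertices satisfy exactly one affine relation. Write it as an equality of convex combinations of two disjoint sets of vertices. Neither set can have fewer than three elements, since one or two vertices span a face, and a face does not meet the convex hull of the remaining vertices. The relation therefore reads
\begin{equation}\label{eq:radon}
\sum_{i=1}^3\alpha_i\chi_{M_i}=\sum_{j=1}^3\beta_j\chi_{N_j},\qquad\alpha_i,\beta_j>0 .
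\end{equation}
Fix $i$ and $j$. The function equal to $1/\alpha_i$ at $\chi_{M_i}$, to $1/\beta_j$ at $\chi_{N_j}$ and to $0$ at the other vertices respects \eqref{eq:radon}, so it extends to an affine function. The other four vertices thus span a face, which is a facet because they are affinely independent. Hence some position $e_{ij}$ lies in $M_i$ and $N_j$ and in no other transversal. Reading \eqref{eq:radon} at $e_{ij}$ gives $\alpha_i=\beta_j$. So all six coefficients are equal.

Put $p_i=\mu_{M_i}$ and $q_j=-\mu_{N_j}$. We have shown that
\[
D=\sum_ip_i-\sum_jq_j,\qquad p_i-q_j=\lambda_{e_{ij}}D,\qquad |p_1p_2p_3|=|q_1q_2q_3| .
\]
Let $\Delta=\max_{i,j}|p_i-q_j|\le\kappa|D|$, and let $m$ be the largest modulus of the six numbers. We claim that
\begin{equation}\label{eq:quadratic}
m|D|\le12\Delta^2 .
\end{equation}
If $\Delta\ge m/4$, this follows from $|D|\le3\Delta$. Otherwise, divide the six numbers by one of largest modulus. Any two of them differ by at most $2\Delta$, so the quotients are $1-y_i$ and $1-z_j$ with $0\le y_i,z_j\le2\Delta/m<1/2$. The product relation says that $\sum\log(1-y_i)=\sum\log(1-z_j)$. Since $0\le-\log(1-y)-y\le y^2$ on $[0,1/2]$,
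\[
\frac{|D|}m=\Bigl|\sum_iy_i-\sum_jz_j\Bigr|\le3\Bigl(\frac{2\Delta}m\Bigr)^2,
\]
which is \eqref{eq:quadratic}. Finally, $\per|A|\le6m\le72\Delta^2/|D|\le72\kappa^2|D|$.\qed

\subsection{Proof of Lemma \ref{lem:twocycles}}\label{sec:P2}
Choose a block that is not neighborly. Outside it, put ones on a transversal of each other block and zeros elsewhere. This reduces the lemma to fully indecomposable $G$. Permute the columns so that one of the two offending transversals is the diagonal. The directed graph of $G$ is then strongly connected and contains vertex-disjoint cycles $C_1,C_2$ of lengths $k_1,k_2\ge2$. Number the vertices so that $1\in C_1$ and $2\in C_2$, and let $U=\{1,2\}$ and $J=\{3,\dots,n\}$.

Let $W=W(\epsilon)\in\R^G$ have zero diagonal, the entry $1$ on the arcs of $C_1$ and $C_2$, and the entry $\epsilon$ in the other off-diagonal positions of $G$. At $\epsilon=0$ the submatrix $W_{JJ}$ is nilpotent, so its spectral radius tends to $0$ with $\epsilon$. For small $\epsilon\ge0$ define
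\[
Z=W_{UU}+W_{UJ}(3\,\mathrm{Id}-W_{JJ})^{-1}W_{JU},\qquad
A_\epsilon=\diag(z_{11},z_{22},3,\dots,3)-W .
\]
By the Neumann series, $z_{ij}$ is a sum of nonnegative weights of the walks from $i$ to $j$ whose interior vertices lie in $J$. Strong connectivity gives $z_{12},z_{21}>0$ for $\epsilon>0$. As $\epsilon\to0$,
\[
Z\to\diag(3^{1-k_1},3^{1-k_2}).
\]

For $A$ near $A_\epsilon$, let $S=A_{UU}-A_{UJ}A_{JJ}^{-1}A_{JU}$, so that
\begin{equation}\label{eq:schur}
\det A=(s_{11}s_{22}-s_{12}s_{21})\det A_{JJ}.
\end{equation}
At $A_\epsilon$ we have $s_{11}=s_{22}=0$, $s_{12}=-z_{12}$ and $s_{21}=-z_{21}$. Hence $A_\epsilon$ is nonsingular for small $\epsilon>0$, and $\det A_\epsilon\to0$.

The differential of $s_{11}s_{22}$ vanishes at $A_\epsilon$. So the gradient of $\log|\det A|$ in logarithmic coordinates is the sum of those of $\log|\det A_{JJ}|$, $\log|s_{12}|$ and $\log|s_{21}|$. The first is bounded, because $A_{JJ}$ has a nonsingular limit. For the second, write $-s_{12}=\sum_\omega w(\omega)$, summed over the walks from $1$ to $2$ described above. Here $w(\omega)$ is the product of the numbers $-a_{ij}$ over the arcs of $\omega$, divided by the product of the numbers $a_{jj}$ over its interior vertices, with multiplicity. At $A_\epsilon$ all these weights are positive. The exponent of any entry in $w(\omega)$ is at most the length $|\omega|$ in modulus. Each component of the gradient of $\log|s_{12}|$ is therefore bounded in modulus by
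\[
\frac{\sum_\omega|\omega|\,w(\omega)}{\sum_\omega w(\omega)} .
\]
The numerator and the denominator are convergent power series in $\epsilon$ with nonnegative coefficients, and the same powers occur in both. The quotient thus has a finite limit. The same argument applies to $s_{21}$, and (1) follows.

Adding $\sqrt{z_{12}z_{21}}$ to the first two diagonal entries of $A_\epsilon$ makes \eqref{eq:schur} vanish. This increment tends to $0$, and those entries have positive limits. This proves (2).

The numbers $3^{1-k_i}$ are not dyadic rationals. They are thus neither floating-point numbers nor midpoints between two such numbers. For fixed $u$ it follows that $\fl(A_\epsilon)\to\fl(A_0)$ entrywise in the usual sense, and
\[
\det\fl(A_0)=3^{n-2}\prod_{i=1}^2\bigl(\fl(3^{1-k_i})-3^{1-k_i}\bigr)\ne0 .
\]
This completes the proof of (3).\qed

\subsection{Proof of Lemma \ref{lem:twopoint}}\label{sec:P3}
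The determinant is the product over the components of $\Gamma$. Each component has condition numbers at most $K$, and the orders $n_c$ of the components satisfy $\sum n_c^{3/2}\le n^{3/2}$. So we may assume that $\Gamma$ is a tree. Let $\epsilon=\dist(A,A')$.

\smallskip\noindent\emph{Step 1: reductions.}
Write $A'=A\circ W$ with $w_{ij}>0$, where $w_{ij}=1$ whenever $a_{ij}=0$. For small $z\ne0$, all principal minors of $A+z\,\mathrm{Id}$ and $(A+z\,\mathrm{Id})\circ W$ are nonzero. The distance between these two matrices is still $\epsilon$, and their determinants and the expressions \eqref{eq:kappa} are continuous at $z=0$. We may therefore assume that all principal minors of $A$ and $A'$ are nonzero.

In the bipartite graph of the pattern, the off-diagonal positions form two disjoint copies of $\Gamma$. We can thus solve $\alpha_i+\beta_j=-\log w_{ij}$ on these positions, starting from the value $0$ at one vertex of each copy. Each unknown is a signed sum of at most $n$ of the numbers $\log w_{ij}$, so it has modulus at most $\sqrt n\,\epsilon$. Replace $A'$ by $\diag(e^{\alpha_i})A'\diag(e^{\beta_j})$. This preserves $\kappa(A')$ and moves $\det A'$ by a distance of at most $2n^{3/2}\epsilon$. Now $A$ and $A'$ agree off the diagonal, and
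\begin{equation}\label{eq:eta}
\dist(a_{vv},a'_{vv})\le3\sqrt n\,\epsilon=\frac\eta{4K},\qquad\text{where }\eta=12\sqrt n\,K\epsilon .
\end{equation}
Put $\tau=31n\eta$. The hypothesis gives $\tau<1/50$. We will show that
\begin{equation}\label{eq:goal}
\dist(\det A,\det A')\le16\tau .
\end{equation}
This suffices, because $16\tau+2n^{3/2}\epsilon\le5954\,n^{3/2}K\epsilon\le LK\epsilon$.

\smallskip\noindent\emph{Step 2: exchanging diagonal entries.}
For a set $S$ of vertices, exchange the diagonal entries of $A$ and $A'$ indexed by $S$. Let $\rho(S)$ and $\rho'(S)$ be the factors by which this multiplies $\det A$ and $\det A'$, and put
\[
\ell(S)=\max\{\dist(\rho(S),1),\dist(\rho'(S),1)\}.
\]
The determinant is affine in each entry, so $\rho(\{v\})=1+\lambda_{vv}(a'_{vv}/a_{vv}-1)$. By \eqref{eq:eta}, this differs from $1$ by at most $\eta/2$, and the same holds for $\rho'(\{v\})$. Hence
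\begin{equation}\label{eq:single}
\ell(\{v\})\le\eta .
\end{equation}

Fix a vertex $v$. Its \emph{branches} are $V_0=\{v\}$ and the vertex sets $V_1,\dots,V_k$ of the components of $\Gamma-v$. Let $v_i\in V_i$ be the neighbor of $v$, and write $A[V]$ for a principal submatrix, with determinant $1$ if $V$ is empty. Expansion along row and column $v$ gives
\[
\det A=f_0f_1\cdots f_k\,X,\qquad X=x_0+x_1+\dots+x_k,
\]
where $f_0=1$, $x_0=a_{vv}$ and, for $i\ge1$,
\[
f_i=\det A[V_i],\qquad x_i=-a_{vv_i}a_{v_iv}\frac{\det A[V_i\setminus\{v_i\}]}{\det A[V_i]} .
\]
Primes denote the same quantities for $A'$. Note that $X,X'\ne0$, and that the only diagonal entries occurring in $f_i$ and $x_i$ are those indexed by $V_i$. For a union $S$ of branches, let $\phi_S=\prod f'_i/f_i$ and $\Delta_S=\sum(x'_i-x_i)$, both taken over the branches in $S$. Then
\begin{equation}\label{eq:rho}
\rho(S)=\phi_S\,\frac{X+\Delta_S}{X},\qquad
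\rho'(S)=\phi_S^{-1}\,\frac{X'-\Delta_S}{X'} .
\end{equation}

\smallskip\noindent\emph{Step 3: adding one vertex.}
Let $S$ be a union of branches at $v$ with $\ell(S)\le1/4$. Let $T$ be a further branch consisting of one vertex, which is either $v$ or a leaf. We claim that
\begin{equation}\label{eq:add}
\ell(S\cup T)\le\ell(S)+31\eta .
\end{equation}
The factor $\phi_T$ is $1$ or a ratio of corresponding diagonal entries, so $\dist(\phi_T,1)\le\eta$. By \eqref{eq:single} and \eqref{eq:rho}, the numbers $\xi=\Delta_T/X$ and $\xi'=\Delta_T/X'$ have modulus at most $e^{2\eta}-1\le3\eta$.

Let $Y=X+\Delta_S$, $Y'=X'-\Delta_S$ and $r=\rho(S)\rho'(S)\ge e^{-1/2}>1/2$. Then $Y+Y'=X+X'$ and $YY'=rXX'\ne0$. Consequently $y=\Delta_T/Y$ and $y'=\Delta_T/Y'$ satisfy
\[
|y+y'|=\frac{|\xi+\xi'|}r\le12\eta,\qquad |yy'|=\frac{|\xi\xi'|}r\le18\eta^2 .
\]
From $y^2=(y+y')y-yy'$ we get $|y|\le15\eta$, and likewise $|y'|\le15\eta$. By \eqref{eq:rho},
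\[
\rho(S\cup T)=\phi_T(1+y)\rho(S),\qquad\rho'(S\cup T)=\phi_T^{-1}(1-y')\rho'(S),
\]
and \eqref{eq:add} follows.

\smallskip\noindent\emph{Step 4: the subtrees.}
Root $\Gamma$ at its hub. If there is no hub, root it at any vertex that is not a leaf, or at any vertex if $n\le2$. A vertex $v$ other than the root has at most one child that is not a leaf, since two such children and the parent would make $v$ a hub.

Let $S_v$ consist of $v$ and its descendants. For $v$ other than the root, we have $\ell(S_v)\le31\eta|S_v|$ by induction from the leaves. Indeed, start from $S_w$ if $v$ has a child $w$ that is not a leaf, and from the empty set otherwise. Then add the remaining children of $v$, and $v$ itself, one at a time by \eqref{eq:add}. All the bounds that occur are at most $\tau<1/4$, so Step 3 applies throughout.

\smallskip\noindent\emph{Step 5: the root.}
Now let $V_0,\dots,V_k$ be the branches at the root. By \eqref{eq:single} and Step 4, $\sum_i\ell(V_i)\le\tau$. Put $r_i=\rho(V_i)\rho'(V_i)$ and $\gamma_i=|r_i-1|\le3\ell(V_i)$, so that $\gamma=\sum_i\gamma_i\le3\tau$. The matrices $A$ and $A'$ play symmetric roles, so we may assume that $|X'|\le|X|$. Let
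\[
d_i=\frac{x'_i-x_i}X,\qquad d=\sum_id_i=\frac{X'}X-1 .
\]
By \eqref{eq:rho},
\[
\frac{\det A'}{\det A}=q\prod_i\rho(V_i),\qquad\text{where }q=\frac{1+d}{\prod_i(1+d_i)} .
\]
To prove \eqref{eq:goal}, it remains to show that $\dist(q,1)\le15\tau$.

Multiplying the two identities in \eqref{eq:rho} gives
\begin{equation}\label{eq:product}
(1+d_i)(1+d-d_i)=r_i(1+d).
\end{equation}
Since $|1+d|\le1$, it follows that $|d_i(d-d_i)|\le\gamma_i$. Let $J=\{i:|d_i|>|d-d_i|\}$. Put $m_i=d_i-d$ for $i\in J$ and $m_i=d_i$ otherwise. The larger of $|d_i|$ and $|d-d_i|$ is at least $|m_i|$ and at least $|d|/2$. Therefore
\[
m_i^2\le\gamma_i,\qquad|m_i|\,|d|\le2\gamma_i,\qquad\sum_im_i=(1-|J|)\,d .
\]

If $|J|\ne1$, then $d^2\le\sum_i|m_i||d|\le2\gamma$, and
\[
\sum_id_i^2=d^2-\sum_id_i(d-d_i)\le3\gamma<\frac14 .
\]
Thus $q>0$. The linear terms in $\log q$ cancel, so $|\log q|\le d^2+\sum_id_i^2\le5\gamma\le15\tau$.

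If $J=\{j\}$, then $\sum_{i\ne j}m_i=-m_j$, and \eqref{eq:product} turns $q$ into
\[
q=\frac1{r_j}\cdot\frac{1-m_j}{\prod_{i\ne j}(1+m_i)} .
\]
Again $q>0$ and the linear terms cancel, so $|\log q|\le2\ell(V_j)+\sum_im_i^2\le5\tau$. This proves \eqref{eq:goal}.\qed

\end{document}
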